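# Second-Order Gâteaux-Differentiability of Quasiconvex Functions on Rⁿ: Sharp Remainder Exponents and Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix proved that Gâteaux-differentiability implies Fréchet-differentiability for quasiconvex functions on $\mathbb R^n$. We determine what remains of this theorem at order two, for $n\ge2$. Suppose that a quasiconvex function agrees with one quadratic polynomial, to second order, along every line through a point. Its first-order Taylor remainder on the ball of radius $r$ is then $o(r)$, and no better rate holds in general. However, for $1<p\le2$, the points of this kind at which the remainder is not $O(r^p)$ form a set of Hausdorff dimension at most $n-4+2p$, and this bound is attained. The remainder is $o(r^{(3+\alpha)/2})$ if the function is also of class $C^{1,\alpha}$, $0\le\alpha<1$. It is $o(r^{2-1/d})$ if the expansion holds along all polynomial arcs of degree at most $d$. Both rates are optimal. Second-order expansions on all planes through the point do imply a second-order Fréchet expansion.

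**Key Words.** Quasiconvex functions, second-order differentiability, Taylor remainder, Hausdorff dimension, porosity.

## 1. Introduction

Let $n\ge2$, and let $f$ be a real-valued function on $\mathbb R^n$. We call $f$ twice Gâteaux-differentiable at $a$ when there is a polynomial $T_a$ of degree at most two, with $T_a(a)=f(a)$, such that

$$f(a+th)-T_a(a+th)=o(t^2)\quad\text{as }t\to0,\qquad\text{for each }h\in\mathbb R^n.$$

The set of these points is denoted by $G(f)$. We call $f$ twice Fréchet-differentiable at $a$ when, in addition,

$$f(z)-T_a(z)=o(|z-a|^2)\quad\text{as }z\to a.$$

Both notions are thus understood in the sense of Taylor expansions. Between them lie the following conditions. For an integer $d\ge1$, let $G_d(f)$ be the set of $a\in G(f)$ such that

$$f(\gamma(t))-T_a(\gamma(t))=o(|\gamma(t)-a|^2)\quad\text{as }t\to0_+,$$

for every nonconstant polynomial map $\gamma:\mathbb R\to\mathbb R^n$ of degree at most $d$ with $\gamma(0)=a$. In particular, $G_1(f)=G(f)$.

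For $a\in G(f)$, let $L_a(z)=f(a)+\langle f'(a),z-a\rangle$, where $f'(a)$ is the Gâteaux-derivative. We define the remainder and the exceptional sets by

$$R_a(r)=\sup_{|z-a|\le r}|f(z)-L_a(z)|,$$

$$D_p(f)=\{a\in G(f)\mid R_a(r)\text{ is not }O(r^p)\text{ as }r\to0\},\qquad1<p\le2.$$

A function is not twice Fréchet-differentiable at any point of $D_p(f)$.

For convex functions on $\mathbb R^n$, the Gâteaux and Fréchet notions coincide at order one and at order two, because the difference quotients are convex in the direction; see Borwein and Noll (Ref. 1) and Rockafellar (Ref. 2) for the second-order theory. All the sets $D_p(f)$ are then empty. For quasiconvex functions, that is, functions whose sublevel sets are convex, Crouzeix (Ref. 3, Theorem 2.1) proved that Gâteaux-differentiability at a point implies Fréchet-differentiability at that point. Hence,

$$R_a(r)=o(r),\qquad\text{for each }a\in G(f).\tag{1}$$

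Later work treats first-order differentiability almost everywhere, in $\mathbb R^n$ and in Banach spaces (Refs. 4 and 5). Buczolich and Seuret (Ref. 6) determined the optimal dimension of the sets on which a convex function has a given pointwise Hölder exponent between one and two. In their setting, the exponent can be read along lines, whereas $D_p(f)$ consists of singularities that no line through the point detects. Testing the regularity of arbitrary functions on curves or planes is a classical theme (Refs. 7–9). We know of no earlier determination of what such tests give at order two for quasiconvex functions.

Our main result is that, for $1<p\le2$,

$$\max\{\dim D_p(f)\mid f:\mathbb R^n\to\mathbb R\text{ quasiconvex}\}=n-4+2p.$$

In Section 2, we improve (1) to $o(r^{2-1/d})$ on $G_d(f)$, and to $o(r^{(3+\alpha)/2})$ on $G(f)$ when $f$ is of class $C^{1,\alpha}$, $0\le\alpha<1$. Section 3 contains the upper bound for the dimension. In Section 4, one construction shows that this bound, the two rates, and (1) itself are all optimal. Section 5 shows that Crouzeix's theorem does extend to order two when lines are replaced by planes.

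We use the following notation. A point of $\mathbb R^n$ is written $z=(x,y)$, with $x\in\mathbb R^{n-1}$ and $y\in\mathbb R$. The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $\|\cdot\|_1$, the coordinate vectors are $e_i$, and $B(z,r)$ is a closed ball. Hausdorff dimension is denoted by $\dim$. A function is of class $C^{1,\alpha}$ if its gradient is locally $\alpha$-Hölder continuous, and $C^{1,0}$ means $C^1$. The letter $C$ denotes positive constants which may change from line to line. No continuity of $f$ is assumed unless it is stated.

## 2. Expansions along Lines and Rates of Fréchet-Differentiation

The second-order difference quotients of a quasiconvex function are quasiconvex when its gradient vanishes, but not in general. We therefore separate the two situations. Throughout this section, $f$ is quasiconvex. The theorem is preceded by three lemmas; the first adapts ideas from Case C1 of the proof in Ref. 3.

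**Lemma 2.1.** If $a\in G(f)$ and $f'(a)=0$, then $f$ is twice Fréchet-differentiable at $a$.

**Proof.** Take $a=0$ and $f(0)=0$, so that $T_0$ is a quadratic form $Q$. Since $0\le\max[f(th),f(-th)]$, we have $Q\ge0$. Let $t_j\to0_+$ and $h_j\to h$. We must show that $f(t_jh_j)/t_j^2\to Q(h)$. Enclosing $h$ in the interior of an arbitrarily small simplex and using the expansions in the directions of its vertices, we obtain

$$\limsup_j f(t_jh_j)/t_j^2\le Q(h).\tag{2}$$

Suppose that, along a subsequence, $f(t_jh_j)\le\mu t_j^2$ with $\mu<Q(h)$.

*Case 1: $Q(h)>0$.* We may increase $\mu$ so that $\mu>0$. Choose $s\in(0,1)$ with $s^2Q(h)>\mu$, and put $b_j=s(h-h_j)/(1-s)$. Since $b_j\to0$, (2) gives $f(t_jb_j)\le\mu t_j^2$ for large $j$. But $sh=sh_j+(1-s)b_j$. Hence $f(t_jsh)\le\mu t_j^2$, which contradicts the choice of $s$.

*Case 2: $Q(h)=0$.* Now $\mu<0$. The affine hull $V$ of $\{f<0\}$ contains the points $t_jh_j$ and their limit $0$. It is therefore a linear subspace containing $h_j$ and $h$. Choose a simplex of dimension $\dim V$ with vertices in $\{f<0\}$, and a point $b$ in its relative interior. On this simplex, $f$ is bounded above by a negative constant. The points $b_j=b+h-(1-t_j)h_j$ belong to it for large $j$, and

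$$t_j(h+b)=(1-t_j)\,t_jh_j+t_jb_j.$$

Thus $f(t_j(h+b))\le\mu t_j^2$ for large $j$. This gives $Q(h+b)<0$, a contradiction. ∎

Now let $a\in G(f)$ and $f'(a)\neq0$. After a rigid motion and an increasing affine change of the values, we can assume that

$$a=0,\qquad f(0)=0,\qquad T_0(x,y)=y+Q(x,y),\tag{3}$$

where $Q$ is a quadratic form. By (1), there is $\rho>0$ such that $|f(x,y)-y|\le\rho/4$ on the cylinder $|x|\le\rho$, $|y|\le\rho$. For $|\lambda|\le\rho/2$ and $|x|\le\rho$, put

$$\varphi_\lambda(x)=\lambda-\sup\{y\in[-\rho,\rho]\mid f(x,y)\le\lambda\}.$$

The set in braces is an interval containing $-\rho$. The function $\varphi_\lambda$ is convex and, on the cylinder,

$$f(x,y)\le\lambda\ \Rightarrow\ \varphi_\lambda(x)\le\lambda-y,\qquad f(x,y)>\lambda\ \Rightarrow\ \varphi_\lambda(x)\ge\lambda-y.\tag{4}$$

**Lemma 2.2.** Assume (3). Then:

(a) for each $\eta>0$, $f(z)-T_0(z)=o(|z|^2)$ as $z\to0$ in the cone $|y|\ge\eta|z|$;

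(b) $f(z)\ge y-C|z|^2$ in a neighborhood of $0$.

**Proof.** For $\lambda\ne0$, consider the convex function $k_\lambda(u)=\varphi_\lambda(\lambda u)/\lambda^2$. Fix $u\in\mathbb R^{n-1}$ and $\epsilon>0$, and put

$$t_\pm=\lambda-\lambda^2Q(u,1)\pm\epsilon\lambda^2,\qquad u_\pm=(t_\pm/\lambda)u.$$

As $\lambda\to0$, we have $u_\pm\to u$ and $f(t_\pm u,t_\pm)=\lambda\pm\epsilon\lambda^2+o(\lambda^2)$. By (4), for small $\lambda$,

$$k_\lambda(u_-)\le Q(u,1)+\epsilon,\qquad k_\lambda(u_+)\ge Q(u,1)-\epsilon.\tag{5}$$

Apply the first inequality to the vertices of a large simplex. It shows that, on any given ball, the functions $k_\lambda$ are uniformly bounded above for small $\lambda$. Taking $u=0$ shows that $k_\lambda(0)$ is bounded. By convexity, the $k_\lambda$ are uniformly bounded and uniformly Lipschitz on any given ball, for small $\lambda$. Then (5) implies that

$$k_\lambda\to Q(\cdot,1)\quad\text{uniformly on bounded sets.}\tag{6}$$

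(a) Fix $\epsilon>0$, and let $\lambda_\pm=T_0(z)\pm\epsilon|z|^2$. As $z\to0$ in the cone, $x/\lambda_\pm$ stays bounded, so (6) gives

$$\varphi_{\lambda_\pm}(x)=Q(x,\lambda_\pm)+o(|z|^2)=Q(z)+o(|z|^2).\tag{7}$$

Since $\lambda_\pm-y=Q(z)\pm\epsilon|z|^2$, it follows from (4) that $\lambda_-<f(z)\le\lambda_+$ for small $z\neq0$.

(b) By (6), there is $K>0$ such that $|\varphi_\lambda(x)|\le K\lambda^2$ when $|x|\le|\lambda|$ and $\lambda\ne0$ is small. Convexity along rays gives

$$\varphi_\lambda(x)\ge-K\lambda^2-2K|\lambda||x|,\qquad|x|\le\rho.$$

Let $r=|z|>0$ be small, and choose a nonzero $\lambda\in[y-10Kr^2,\,y-9Kr^2]$. Then $|\lambda|\le2r$, so $\varphi_\lambda(x)\ge-8Kr^2>\lambda-y$. By (4), $f(z)>\lambda\ge y-10Kr^2$. ∎

Thus the remainder can exceed $C|z|^2$ only from above, and only close to the tangent hyperplane. The next lemma controls it there.

**Lemma 2.3.** Assume (3). Let $\theta\in[1/2,1)$ and $K,\epsilon>0$, with $K\epsilon^2\le1/2$ if $\theta=1/2$. Suppose that, for all small $s\ne0$ of either sign,

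$$f(\pm\epsilon|s|^\theta e_i,s)\le s+K\epsilon^2|s|^{2\theta},\qquad i=1,\dots,n-1.\tag{8}$$

Then, in a neighborhood of $0$,

$$f(x,y)-y\le C(\|x\|_1|y|^\theta+y^2),\qquad\text{if }\|x\|_1\le(\epsilon/2)|y|^\theta.$$

**Proof.** We can assume that $y\neq0$. Write $X(s)=\epsilon|s|^\theta$. If $y$ is small and $s$ lies between $y/2$ and $2y$, then $\|x\|_1\le X(s)$ and $KX(s)^2\le|s|/2$. Hence the continuous function

$$H(s)=s+KX(s)\,[X(s)-\|x\|_1]$$

satisfies $s\le H(s)\le s+|s|/2$ on this interval. Its values at the endpoints enclose $y$, so there is $s$ in the interval with $H(s)=y$. Put $X=X(s)$ and

$$y_0=s+KX^2=y+K\|x\|_1X.$$

The point $(x,y)$ is a convex combination of the points $(\pm Xe_i,s)$, with total weight $\|x\|_1/X$, and of $(0,y_0)$. By (8) and the expansion along the vertical axis,

$$f(x,y)\le\max[y_0,f(0,y_0)]\le y_0+Cy_0^2.$$

Since $X\le2\epsilon|y|^\theta$ and $|y_0|\le3|y|$, the result follows. ∎

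**Theorem 2.1.** Let $f$ be quasiconvex on $\mathbb R^n$.

(a) If $a\in G_d(f)$, then $R_a(r)=o(r^{2-1/d})$.

(b) If $a\in G(f)$ and $f$ is of class $C^{1,\alpha}$ near $a$, with $0\le\alpha<1$, then $R_a(r)=o(r^{(3+\alpha)/2})$.

**Proof.** For $d=1$, part (a) is (1), so let $d\ge2$. By Lemma 2.1, we can assume (3). Put $\beta=1-1/d$ in case (a), and $\beta=(1+\alpha)/2$ in case (b). We first find exponents $1/2\le\theta_0<\dots<\theta_m=1$ with the following properties:

(i) $\theta_i/\theta_{i+1}\ge\beta$, for $0\le i<m$;

(ii) Lemma 2.3 applies to $\theta_0$ with some $\epsilon_0>0$, and to $\theta_i$, $0<i<m$, with every $\epsilon>0$;

(iii) near $0$, $f(z)-y\le C|z|^2$ if $\|x\|_1>(\epsilon_0/2)|y|^{\theta_0}$.

*Case (a).* Take all fractions in $[1/2,1]$ with denominator at most $d$. Two consecutive ones $k/l<k'/l'$, in lowest terms, are Farey neighbors, so $k'l-kl'=1$ and $l+l'>d$ (Ref. 10, Chapter III). Their ratio is $1-1/(k'l)$. If $l'=1$, then $k'l=l\ge d$. Otherwise $l,l'\ge2$, and

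$$k'l=kl'+1\ge ll'/2+1\ge l+l'-1\ge d.$$

This proves (i).

Let $K=1+\max_{|z|=1}|Q(z)|$. For $\theta=k/l<1$ and any $\epsilon>0$, the expansions along the arcs $t\mapsto(\pm\epsilon t^ke_i,\pm t^l)$ give (8). Thus (ii) holds with $\epsilon_0^2=1/(2K)$.

In the situation of (iii), let $s=4\|x\|_1^2/\epsilon_0^2>|y|$. Then $z$ is in the convex hull of the points $(\pm\epsilon_0s^{1/2}e_i,\pm s)$. By (8), $f(z)-y\le3s$, which proves (iii).

*Case (b).* Take $\theta_0=\beta$ and $\theta_1=1$. The point $(x,0)$ is a convex combination of the points $(\pm\|x\|_1e_i,0)$, so $f(x,0)\le C|x|^2$. The regularity of $f$ gives, near $0$,

$$f(x,y)+f(x,-y)-2f(x,0)\le A|y|^{1+\alpha}.$$

If $\alpha=0$, the constant $A>0$ can be made arbitrarily small by shrinking the neighborhood. Applying Lemma 2.2(b) at $(x,-y)$, we obtain

$$f(z)-y\le A|y|^{2\beta}+K_0|z|^2,$$

with $K_0$ independent of $A$. If $\alpha>0$, then (8) holds with $\epsilon_0=1$ and $K=A+2K_0$. If $\alpha=0$, it holds with $K=1+2K_0$ and $\epsilon_0^2=A=1/(2K)$. The same inequality gives (iii).

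We now treat both cases together. Fix $\eta>0$. Once $\epsilon_i$ has been chosen, with $i<m$, let $C_i$ be the constant of Lemma 2.3 for $(\theta_i,\epsilon_i)$, and choose $\epsilon_{i+1}$ so large that

$$C_i(2/\epsilon_{i+1})^{\theta_i/\theta_{i+1}}\le\eta.$$

Let $z\ne0$ be a small point not covered by (iii), and let $i$ be the largest index with $\|x\|_1\le(\epsilon_i/2)|y|^{\theta_i}$. If $i=m$, Lemma 2.2(a) gives $f(z)-y\le C|z|^2$. If $i<m$, then $|y|^{\theta_{i+1}}<2\|x\|_1/\epsilon_{i+1}$, and Lemma 2.3 and (i) give

$$f(z)-y\le\eta\|x\|_1^{1+\beta}+C_iy^2.$$

Since $\beta<1$ and $\eta$ is arbitrary, these estimates and Lemma 2.2(b) show that $R_0(r)=o(r^{1+\beta})$. ∎

## 3. Size of the Exceptional Sets

The boundary points of a convex body at which there are two independent normals form a set of dimension at most $n-2$ (Anderson and Klee, Ref. 11). We shall use an approximate form of this idea. A remainder of size $rw$ at distance $r$ forces the nearby points with comparable expansions to lie in a wedge, up to an error of order $r$, throughout a ball of radius of order $w$.

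Let $f$ be quasiconvex, and let $\Gamma=\{(x,y)\mid|x|\le|y|\}$. This double cone contains $B(te_n,|t|/2)$ for each real $t$. A bounded set $A\subset G(f)$ will be called regular if there are $K,\rho>0$ such that, for all $a\in A$,

$$|f'(a)-e_n|\le1/100,$$

$$|f(z)-L_a(z)|\le K|z-a|^2,\qquad\text{if }z\in(a+\Gamma)\cap B(a,\rho).\tag{9}$$

**Lemma 3.1.** Let $A$ be regular, and put

$$N(r,w)=\{a\in A\mid f(z)>L_a(z)+rw\text{ for some }z\in B(a,r)\}.$$

There is a constant $C$ such that, whenever $0<Cr\le w\le1/C$, the set $N(r,w)$ can be covered by at most $Cr^{2-n}w^{-2}$ sets of diameter at most $Cr$.

**Proof.** Throughout, $w$ and $r/w$ are small in terms of $K$ and $\rho$.

(A) We first compare the expansions at two points. Let $a,b\in A$ and $|b-a|\le s\le\rho/20$. The ball $B(a+4se_n,s)$ lies in both $a+\Gamma$ and $b+\Gamma$. By (9), $|L_a-L_b|\le61Ks^2$ on this ball. Since $L_a-L_b$ is affine, it is bounded by $Cs^2$ on $B(a,10s)$. Using (9) at $b$ again, we find a constant $C_1$, depending only on $K$, such that

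$$f(z)\le L_a(z)+C_1s^2,\qquad\text{if }z\in(b+\Gamma)\cap B(a,10s).\tag{10}$$

(B) Next, we associate a unit vector $\tau_a\in\mathbb R^{n-1}$ with each $a\in N(r,w)$. Translate so that $a=0$ and $f(0)=0$, and write $L=L_0$. Choose $z_0=(x_0,y_0)\in B(0,r)$ such that

$$f(z_0)>\lambda:=L(z_0)+rw.$$

Then $|\lambda|\le2r$, and $z_0$ is not in the convex set $S=\{f\le\lambda\}$. Since $(x,L(z))$ are linear coordinates, separation gives $(\nu,\kappa)\ne0$ such that

$$\langle\nu,x-x_0\rangle+\kappa[L(z)-L(z_0)]\le0,\qquad z\in S.\tag{11}$$

The ball $B(z_0-10re_n,r)$ lies in $\Gamma$, and (9) gives $f\le-7r+144Kr^2\le\lambda$ on it. Thus (11) is strict at its center. It follows that $\kappa>0$, and we take $\kappa=1$.

Let $z_1$ be the point of the vertical axis with $L(z_1)=\lambda-rw/2$. Then $|z_1|\le3r$ and $f(z_1)\le\lambda-rw/2+9Kr^2\le\lambda$. At $z_1$, inequality (11) gives $\langle\nu,x_0\rangle\ge rw/2$. Hence $|\nu|\ge w/2$. With $\tau_a=\nu/|\nu|$, we deduce from (11) that

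$$\langle\tau_a,x\rangle\le r+2[\lambda-L(z)]/w,\qquad\text{if }z\in S\text{ and }L(z)\le\lambda.\tag{12}$$

(C) Fix $c>0$ with $c\le\rho/20$ and $C_1c\le1/500$. Keeping the normalization of (B), let $b=(x_b,y_b)\in A$ be such that $s:=|b|+r\le cw$. Put

$$\Delta=\lambda-C_1s^2-L(b),$$

so that $|\Delta|\le3s$. For real $\xi$, we have $|L(|\xi|\tau_a,\xi)-\xi|\le|\xi|/50$. Hence there is $\xi$ with

$$L(|\xi|\tau_a,\xi)=\Delta,\qquad|\Delta|/2\le|\xi|\le2|\Delta|.$$

The point $z=b+(|\xi|\tau_a,\xi)$ belongs to $(b+\Gamma)\cap B(0,10s)$, and $L(z)=\lambda-C_1s^2$. By (10), $z\in S$. By (12),

$$\langle\tau_a,x_b\rangle+|\xi|\le r+2C_1s^2/w\le r+s/250.$$

On the other hand,

$$2|\xi|\ge|\Delta|\ge|y_b|-|b|/100-2r-s/500.$$

Combining these inequalities and undoing the translation, we obtain

$$\langle\tau_a,x_b-x_a\rangle+\tfrac12|y_b-y_a|\le3r+|b-a|/100,\tag{13}$$

for all $a\in N(r,w)$ and $b\in A$ with $|b-a|+r\le cw$.

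(D) We can assume that $r\le cw/2$. Divide $N(r,w)$ into at most $Cw^{-n}$ classes of diameter at most $cw/2$, in each of which the vectors $\tau_a$ are within $1/100$ of one unit vector $\tau$. Let $a,b$ be in the same class, named so that $\langle\tau,x_b-x_a\rangle\ge0$. Then (13) gives

$$|\langle\tau,x_b-x_a\rangle|+|y_b-y_a|\le6r+|b-a|/25.$$

Let $\pi$ be the orthogonal projection onto the $(n-2)$-dimensional subspace perpendicular to $(\tau,0)$ and $e_n$. It follows that

$$|b-a|\le2|\pi(b-a)|+12r.$$

The projection of the class can be covered by $C(w/r)^{n-2}$ sets of diameter at most $r$. Their preimages in the class have diameter at most $14r$. Multiplying by the number of classes completes the proof. ∎

**Theorem 3.1.** If $f$ is quasiconvex on $\mathbb R^n$ and $1<p\le2$, then

$$\dim D_p(f)\le n-4+2p.$$

**Proof.** We can assume that $p<2$. By Lemma 2.1, the gradient does not vanish on $D_p(f)$. For each $a\in D_p(f)$, there is a nonzero rational vector $v$ with $|f'(a)-v|\le|v|/100$. By Lemma 2.2(a), $D_p(f)$ is therefore a countable union of sets, each of which becomes regular after a rotation and a multiplication of $f$ by a positive constant. It suffices to consider a regular set $A\subset D_p(f)$.

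Let $a\in A$. By Lemma 2.2(b), the negative part of $f-L_a$ is $O(|z-a|^2)$. Hence $a\in N(r,r^{p-1})$ for infinitely many $r=2^{-j}$. For large $j$, Lemma 3.1 covers this set by $C2^{j(n-4+2p)}$ sets of diameter at most $C2^{-j}$. For $\sigma>n-4+2p$, the series

$$\sum_j2^{j(n-4+2p)}2^{-j\sigma}$$

converges. Thus the $\sigma$-dimensional Hausdorff measure of $A$ is zero. ∎

For $p=2$, the theorem gives no information, but the exceptional set is still small. A set $A$ is porous at $a$ if, for some $c>0$, there are points $z\neq a$ arbitrarily close to $a$ with $B(z,c|z-a|)\cap A=\varnothing$. A set is $\sigma$-porous if it is a countable union of sets which are porous at each of their points. Such a set is of first category and, by the density theorem, has Lebesgue measure zero.

**Proposition 3.1.** A quasiconvex function $f$ on $\mathbb R^n$ is twice Fréchet-differentiable at all points of $G(f)$ outside a $\sigma$-porous set.

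**Proof.** Let $e$ range over a countable dense set of unit vectors, and let $\Gamma_e$ be the cone $\Gamma$ rotated so as to have axis $e$. For integers $i,k\ge1$, let $A(e,i,k)$ be the set of $a\in G(f)$ such that

$$|f(z)-T_a(z)|\le|z-a|^2/i,\qquad z\in(a+\Gamma_e)\cap B(a,1/k).$$

For each fixed $i$, these sets cover $G(f)$, by Lemmas 2.1 and 2.2. Discard the points at which one of these sets, containing the point, is porous. The discarded points form a $\sigma$-porous set.

Let $a$ be a remaining point, fix $i$, and choose $A=A(e,i,k)$ containing $a$. If $r=|z-a|>0$ is small, there is a point $b\in A\cap B(z+2re,r)$. Then

$$z\in b+\Gamma_e,\qquad|z-b|\le3r,\qquad|b-a|\le4r.$$

The ball $B(a+10re,r)$ lies in both $a+\Gamma_e$ and $b+\Gamma_e$, so $|T_a-T_b|\le Cr^2/i$ on it. By scaling and the equivalence of norms on polynomials of degree at most two, a bound of the same form holds at $z$. Also, $|f(z)-T_b(z)|\le9r^2/i$. Hence $|f(z)-T_a(z)|\le Cr^2/i$, with $C$ depending only on $n$. Since $i$ is arbitrary, the result follows. ∎

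## 4. Optimality of the Exponents and of the Dimension

We shall deform the parabolic level curves of $y+x^2$ inside small disjoint regions of the plane, which we call pockets. Each deformation changes a slope by an amount of order $w$ over a length of order $r$, and returns to the parabola over a length of order $w$. The pockets accumulate on a Cantor set, and lines through a point of this set eventually miss the nearest pocket of each generation. We first describe one pocket.

**Lemma 4.1.** Let $0<\delta<r$ and $8r\le w\le1$, and put

$$\Omega=\{(x,\lambda)\in\mathbb R^2\mid r\le x\le w,\ -4\delta-wx\le\lambda\le-2\delta\}.$$

There is a function $\psi\in C^\infty(\mathbb R^2)$, vanishing outside $\Omega$, such that

$$0\le\psi\le w^2,\qquad|\psi_x|\le1,\qquad\psi_{xx}\ge-1,\qquad\psi_\lambda\le1/2,\tag{14}$$

$$\psi(2r,-3\delta)\ge rw/8.\tag{15}$$

If $w^2\le\delta$, it also satisfies, with an absolute constant $C$,

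$$|D\psi|\le Cw^2/\delta,\qquad|D^2\psi|\le Cw^2/\delta^2.\tag{16}$$

**Proof.** Fix a smooth convex function $m$ with $m(t)=0$ for $t\le0$ and $m(t)=t-1/2$ for $t\ge1$. Then $0\le m'\le1$ and $t-1/2\le m(t)\le\max[t,0]$. Put

$$q(x)=(x-r)(w-x)/2,\qquad\kappa=q(2r)\ge rw/4,\qquad M(t)=\kappa\,m(t/\kappa).$$

The function $q$ is positive exactly on $(r,w)$, and $q''=-1$. On this interval,

$$q\le w^2/8,\qquad q(x)\le wx/2,\qquad|q'|\le w/2.$$

*Case 1: $w^2\le\delta$.* Fix a smooth function $\chi:\mathbb R\to[0,1]$, vanishing outside $(-4,-2)$, with $\chi(-3)=1$ and $|\chi'|\le2$. Let

$$\psi(x,\lambda)=\chi(\lambda/\delta)M(q(x)).$$

Then $\psi_{xx}=\chi\,(M''q'^2-M')\ge-1$ and $|\psi_\lambda|\le w^2/(4\delta)\le1/4$. Moreover,

$$|\psi_x|\le w/2,\qquad|\psi_{xx}|\le Cw/r,\qquad|\psi_{x\lambda}|\le w/\delta,\qquad|\psi_{\lambda\lambda}|\le Cw^2/\delta^2.$$

Since $\delta<r<w$, this proves (14) and (16).

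*Case 2: $w^2>\delta$.* Let

$$\sigma(\lambda)=w^2m'(\lambda/\delta+3)+(\delta/2)\,m(-\lambda/\delta-3),\qquad\psi(x,\lambda)=M(q(x)-\sigma(\lambda)).$$

We have $\sigma\ge0$ and $\sigma(\lambda)\ge(-\lambda-4\delta)/2$ everywhere, and $\sigma(\lambda)=w^2$ for $\lambda\ge-2\delta$. Hence $q(x)>\sigma(\lambda)$ implies $(x,\lambda)\in\Omega$. Since $\sigma'\ge-1/2$, we have $\psi_\lambda=-M'\sigma'\le1/2$. The other inequalities in (14) follow as in Case 1.

In both cases, $\psi(2r,-3\delta)=M(\kappa)=\kappa/2$, which gives (15). ∎

**Theorem 4.1.** Let $\omega$ be a positive function on $(0,1]$ such that $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\to0$. Put

$$I=\{\beta\ge0\mid\omega(r)=o(r^\beta)\}.$$

There exist a locally Lipschitz quasiconvex function $f$ on $\mathbb R^n$ and a nonempty closed set $E$ such that:

(a) $f$ is of class $C^\infty$ outside $E$, and of class $C^{1,\alpha}$ on $\mathbb R^n$ whenever $\alpha\ge0$ and $(1+\alpha)/2\in I$;

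(b) $G(f)=\mathbb R^n$, and $G_d(f)=\mathbb R^n$ whenever $1-1/d\in I$;

(c) $\limsup_{r\to0}R_a(r)/[r\omega(r)]>0$, for every $a\in E$;

(d) $\dim E\ge n-2+2\sup I$.

**Proof.** We work first in $\mathbb R^2$. The set $I$ is a subinterval of $[0,1)$ containing $0$. Choose $\beta_j\in I$ so that, for each $\beta\in I$, we have $\beta_j\ge\beta$ for all large $j$. Let $\delta_0=1$. For $j\ge1$, put

$$r_j=10j\,\delta_j,\qquad w_j=\omega(16r_j),\qquad s_j=10j\,w_j,$$

where $\delta_j>0$ is chosen so small that

$$16r_j\le1,\qquad8r_j\le w_j,\qquad2s_j\le\delta_{j-1}\delta_j^{\beta_j}.\tag{17}$$

This is possible because $\omega(r)/r\to\infty$ and $\beta_j\in I$. All four sequences tend to zero, and

$$w_j=o(\delta_j^\beta),\qquad\text{for each }\beta\in I.\tag{18}$$

Let $\Omega_j$ and $\psi_j$ be given by Lemma 4.1 for $(\delta_j,r_j,w_j)$.

We define finite sets $Z_j$ of centers. Let $Z_0=\{0\}$. To obtain $Z_j$, replace each $c\in Z_{j-1}$ by the points of $c+s_j\mathbb Z^2$ whose distance from $c$, in the maximum norm, is at most $\delta_{j-1}/2$. Each center has the same number of successors, and this number is at least $\delta_{j-1}^2/(4s_j^2)$. With $c\in Z_j$, associate the square $c+[-\delta_j,\delta_j]^2$ and, if $j\ge1$, the pocket $c+\Omega_j$. We say that they are of generation $j$.

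For $j\ge1$, the square and the pocket of $c$ are disjoint. Both lie in $c+[-s_j/5,s_j/5]^2$, which is contained in the square of the predecessor of $c$. By induction, distinct centers of generation $j$ are at distance at least $s_j$ in the maximum norm, and their squares are disjoint. Consequently, the pockets of all generations are pairwise disjoint. They do not meet the nonempty compact set

$$\Sigma=\bigcap_j\bigcup_{c\in Z_j}\left(c+[-\delta_j,\delta_j]^2\right).$$

Define

$$\Psi=\sum_{j\ge1}\sum_{c\in Z_j}\psi_j(\cdot-c),\qquad g(x,\lambda)=\lambda-x^2-\Psi(x,\lambda).$$

Since the supports are disjoint, the series converges uniformly, and its partial sums satisfy the derivative bounds in (14). Hence $\Psi$ is continuous, has compact support, and is $1$-Lipschitz in $x$. The function $g$ is concave in $x$, and

$$g(x,\lambda')-g(x,\lambda)\ge(\lambda'-\lambda)/2,\qquad\lambda'>\lambda.$$

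Let $f(x,y)$ be the unique $\lambda$ such that $g(x,\lambda)=y$. The preceding bounds show that $f$ is locally Lipschitz. It is quasiconvex, because

$$\{f\le\lambda\}=\{(x,y)\mid y\le g(x,\lambda)\}.$$

Put

$$P(x,y)=y+x^2,\qquad\Phi(x,y)=(x,P(x,y)),\qquad E=\Phi^{-1}(\Sigma).$$

The map $\Phi$ is a smooth diffeomorphism. For fixed $x$, the increasing bijection $\lambda\mapsto\lambda-\Psi(x,\lambda)$ sends $f(x,y)$ to $P(x,y)$. It is the identity outside the vertical sections of the pockets and fixes their endpoints, so it maps each section onto itself. Therefore,

$$\begin{aligned}&f(z)=P(z),&&\text{if }\Phi(z)\text{ is in no pocket},\\&0\le f(z)-P(z)\le w_j^2,&&\text{if }\Phi(z)\text{ is in a pocket of generation }j.\end{aligned}\tag{19}$$

(a) The series defining $\Psi$ is locally finite outside $\Sigma$. By the implicit function theorem, $f$ is smooth outside $E$.

Suppose that $\alpha\ge0$ and $(1+\alpha)/2\in I$. By (18), $w_j^2=o(\delta_j^{1+\alpha})$, so (16) holds for large $j$. Thus $D\psi_j\to0$ uniformly and, for large $j$,

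$$|D\psi_j(u)-D\psi_j(u')|\le C\frac{w_j^2}{\delta_j}\min\left[1,\frac{|u-u'|}{\delta_j}\right]\le C|u-u'|^\alpha.$$

Because the supports are disjoint, the differentiated series converges uniformly, and at most two of its terms contribute to $D\Psi(u)-D\Psi(u')$. Hence $\Psi$ is of class $C^{1,\alpha}$. So is $f$, since it is locally Lipschitz and its gradient is $(-g_x,1)/g_\lambda$, evaluated at $(x,f(x,y))$.

(b) Let $\beta=1-1/d\in I$; this always holds for $d=1$. Only the points $a\in E$ need to be considered. We show that $a\in G_d(f)$, with $T_a=P$. Let $c_j$ be the center of the square of generation $j$ containing $\Phi(a)$.

Suppose first that $\Phi(z)$ is in a pocket of generation $j$ other than $c_j+\Omega_j$. Then $|\Phi(z)-\Phi(a)|\ge s_j/2=5jw_j$, and (19) gives

$$0\le f(z)-P(z)\le|\Phi(z)-\Phi(a)|^2/(25j^2).$$

Each generation has finitely many pockets, which are compact and do not contain $\Phi(a)$. Hence $j\to\infty$ as $z\to a$, and the error is $o(|z-a|^2)$.

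It remains to prove the following claim: if $\gamma$ is a polynomial arc of degree at most $d$ with $\gamma(0)=a$, then $\Phi(\gamma(t))$ lies in none of the pockets $c_j+\Omega_j$ for small $t>0$. Write

$$\Phi(\gamma(t))-\Phi(a)=(X(t),\,Y(t)+X(t)^2),$$

where $X$ is the first coordinate of $\gamma-a$ and $Y=\langle P'(a),\gamma-a\rangle$. Both are polynomials of degree at most $d$ vanishing at $0$. If the claim fails, then along a sequence $t\to0_+$, with $j\to\infty$, the definition of $\Omega_j$ gives

$$r_j/2\le X\le2w_j,\qquad\delta_j\le-(Y+X^2)\le5\delta_j+2w_jX.$$

Thus $\delta_j\le|Y|\le5\delta_j+4w_jX$. Since $\delta_j/r_j\to0$, and by (18), we have along this sequence

$$Y=o(X),\qquad X=o(|Y|^\beta).$$

Neither polynomial is identically zero. Their orders of vanishing at $0$, say $k$ for $X$ and $l\le d$ for $Y$, must then satisfy

$$l>k>(1-1/d)\,l\ge l-1.$$

This is impossible for integers.

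(c) Let $a\in E$, and let $c_j$ be as above. Put

$$(x,\lambda)=c_j+(2r_j,-3\delta_j),\qquad z=(x,g(x,\lambda)).$$

By (15), $f(z)-P(z)=\Psi(x,\lambda)\ge r_jw_j/8$. The point $\Phi(z)$ lies in the same vertical section of the pocket as $(x,\lambda)$. Hence the two coordinates of $\Phi(z)-\Phi(a)$ are at most $3r_j$ and $7r_j$ in absolute value. Both points lie in $[-1,1]^2$, so $|z-a|\le16r_j$. Since $L_a$ is the affine function tangent at $a$ to the convex function $P$, we have $P\ge L_a$. Therefore,

$$R_a(16r_j)\ge r_jw_j/8=16r_j\,\omega(16r_j)/128.$$

(d) Let $\mu$ be the probability measure on $\Sigma$ which gives the same mass $\mu_j$ to all squares of generation $j$. Fix $\beta\in I$. By (17), for large $j$,

$$\mu_j\le4\mu_{j-1}s_j^2/\delta_{j-1}^2\le\delta_j^{2\beta}.$$

A ball of radius $\rho\in[\delta_j,\delta_{j-1})$ meets at most $C\max[1,\rho^2/s_j^2]$ squares of generation $j$. For large $j$, its mass is therefore at most

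$$C\max\left[\delta_j^{2\beta},\ \rho^2\delta_{j-1}^{2\beta-2}\right]\le C\rho^{2\beta}.\tag{20}$$

Summing over any cover by small balls shows that $\Sigma$ has positive $2\beta$-dimensional Hausdorff measure. This proves (d) for $n=2$.

For $n>2$, let $f$ be independent of the additional $n-2$ variables, and replace $E$ by $E\times\mathbb R^{n-2}$. Properties (a) and (c) persist. So does (b), because projection onto the plane increases neither distances nor degrees of polynomial arcs. For (d), multiply $\mu$ by Lebesgue measure on a cube of $\mathbb R^{n-2}$; the bound (20) becomes $C\rho^{n-2+2\beta}$. ∎

**Corollary 4.1.** For each $p\in(1,2]$, there is a locally Lipschitz quasiconvex function $f$ on $\mathbb R^n$, twice Gâteaux-differentiable everywhere, such that

$$\dim D_p(f)=n-4+2p.$$

The same function is of class $C^{1,\alpha}$ for all $\alpha\ge0$ with $(3+\alpha)/2<p$, and satisfies $G_d(f)=\mathbb R^n$ for all $d$ with $2-1/d<p$.

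**Proof.** Take $\omega(r)=r^{p-1}\log(e/r)$. Then $I=[0,p-1)$ and $D_p(f)=E$. Apply Theorems 4.1 and 3.1. ∎

Thus additional smoothness has a threshold effect. For quasiconvex functions of class $C^{1,\alpha}$, $0\le\alpha<1$, the set $D_p(f)$ is empty when $p\le(3+\alpha)/2$. For every larger $p\le2$, it can have the full dimension $n-4+2p$. The case $p=2$ gives a $C^1$ quasiconvex function which has its second-order expansion along every polynomial arc from every point, yet is not twice Fréchet-differentiable on a set of dimension $n$.

**Corollary 4.2.** Let $\epsilon$ be a positive function with $\epsilon(r)\to0$ as $r\to0$. For each $d\ge1$, there are a locally Lipschitz quasiconvex function $f$ with $G_d(f)=\mathbb R^n$ and a point $a$ such that

$$\limsup_{r\to0}\frac{R_a(r)}{\epsilon(r)\,r^{2-1/d}}=\infty.$$

For each $\alpha\in[0,1)$, there are a quasiconvex function $f$ of class $C^{1,\alpha}$ with $G(f)=\mathbb R^n$ and a point $a$ such that

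$$\limsup_{r\to0}\frac{R_a(r)}{\epsilon(r)\,r^{(3+\alpha)/2}}=\infty.$$

**Proof.** Let $\beta=1-1/d$ or $\beta=(1+\alpha)/2$, respectively, and take

$$\omega(r)=\max\left[\sqrt{\epsilon(r)}\,r^\beta,\ r\log(e/r)\right].$$

Then $\beta\in I$, and Theorem 4.1 applies. ∎

Derivatives of higher order along lines would not improve these rates. Indeed, carry out the planar construction with $Z_j=\{0\}$ for all $j$. Then $E=\{0\}$, and (a), (b), (c) keep their proofs. By the claim in (b), $f$ coincides with $P$ near $0$ on each line through $0$. Hence the functions in Corollary 4.2 can be chosen to be of class $C^\infty$ on every line of $\mathbb R^n$.

## 5. Expansions on Planes

For convex functions, lines are adequate test sets at order two. For quasiconvex functions, even the family of all polynomial arcs is inadequate. We conclude by showing that planes suffice.

**Proposition 5.1.** Let $f$ be quasiconvex on $\mathbb R^n$. If its restriction to each two-dimensional affine plane through $a$ is twice Fréchet-differentiable at $a$, then $f$ is twice Fréchet-differentiable at $a$.

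**Proof.** For each $h$, write

$$f(a+th)=f(a)+t\ell(h)+t^2Q(h)+o(t^2).$$

On each two-dimensional subspace, $\ell$ is linear and $Q$ is a quadratic form. Hence $\ell$ is linear, and $Q$ satisfies the parallelogram identity. By the Jordan–von Neumann argument (Ref. 12), the symmetric function $[Q(h+k)-Q(h-k)]/4$ is additive in each variable. It is also homogeneous in each variable, as one sees in a plane containing $h$ and $k$. Thus $Q$ is a quadratic form, and $a\in G(f)$. By Lemma 2.1, we can assume (3).

Put $r^2=|x|^2+\lambda^2$. We claim that

$$\varphi_\lambda(x)=Q(x,\lambda)+o(r^2),\qquad\text{as }(x,\lambda)\to0.\tag{21}$$

First, let $x$ stay on a fixed line through $0$. For $\epsilon>0$ and $y_\pm=\lambda-Q(x,\lambda)\pm\epsilon r^2$, the points $(x,y_\pm)$ lie in a fixed plane through $0$. Hence $f(x,y_\pm)=\lambda\pm\epsilon r^2+o(r^2)$, and (4) gives (21) under this restriction. Note also that $\varphi_0(0)=0$.

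Next, let $(x_j,\lambda_j)\to0$ be any sequence with norms $r_j>0$ such that $(x_j,\lambda_j)/r_j$ has a limit $(u_0,\mu)$. By the first step, the convex functions $u\mapsto\varphi_{\lambda_j}(r_ju)/r_j^2$ converge pointwise to $Q(u,\mu)$. Pointwise convergence of finite convex functions is locally uniform, so we can evaluate them at $u=x_j/r_j$. This proves (21).

Now (7) holds as $z\to0$ without restriction, and the conclusion follows from (4) as in Lemma 2.2(a). ∎

No rate beyond order two can be obtained from proper subspaces, even for convex functions. This follows from the classical device of placing small bumps along a curve.

**Example 5.1.** Let $\epsilon$ be a positive function with $\epsilon(r)\to0$ as $r\to0$. Fix a smooth function $b$, supported in the unit ball, with $b(0)>0$ and with Hessian of norm at most $1$. For $j\ge2$, put

$$u_j=(1,j^{-1},\dots,j^{1-n}),\qquad z_j=t_ju_j,\qquad\rho_j=t_jj^{-n}.$$

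Choose $t_j>0$ decreasing to $0$ so rapidly that the balls $B(z_j,\rho_j)$ are disjoint and $\epsilon(|z_j|)\le j^{-2n-1}$. The function

$$f(z)=|z|^2+\sum_{j\ge2}\rho_j^2\,b((z-z_j)/\rho_j)$$

is convex, since its partial sums are convex. For a unit vector $\nu$, we have $|\langle\nu,u_j\rangle|>j^{-n}$ for large $j$. Thus each hyperplane through $0$ meets only finitely many of the balls, and $f(z)=|z|^2$ near $0$ on that hyperplane. Nevertheless,

$$\frac{f(z_j)-|z_j|^2}{\epsilon(|z_j|)\,|z_j|^2}\ge\frac{j\,b(0)}{n}\to\infty.$$

## References

1. BORWEIN, J. M., and NOLL, D., *Second Order Differentiability of Convex Functions in Banach Spaces*, Transactions of the American Mathematical Society, Vol. 342, pp. 43–81, 1994.
2. ROCKAFELLAR, R. T., *Second-Order Convex Analysis*, Journal of Nonlinear and Convex Analysis, Vol. 1, pp. 1–16, 2000.
3. CROUZEIX, J. P., *About Differentiability of Order One of Quasiconvex Functions on $R^n$*, Journal of Optimization Theory and Applications, Vol. 36, pp. 367–385, 1982.
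4. CHABRILLAC, Y., and CROUZEIX, J. P., *Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables*, Mathematical Programming Study, Vol. 30, pp. 1–16, 1987.
5. RABIER, P. J., *Differentiability of Quasiconvex Functions on Separable Banach Spaces*, arXiv:1301.2852, 2013.
6. BUCZOLICH, Z., and SEURET, S., *Multifractal Properties of Typical Convex Functions*, arXiv:1704.02816, 2017.
7. ROSENTHAL, A., *On the Continuity of Functions of Several Variables*, Mathematische Zeitschrift, Vol. 63, pp. 31–38, 1955.
8. BOMAN, J., *Differentiability of a Function and of Its Compositions with Functions of One Variable*, Mathematica Scandinavica, Vol. 20, pp. 249–268, 1967.
9. BOCHNAK, J., and SICIAK, J., *Analytic Functions in Topological Vector Spaces*, Studia Mathematica, Vol. 39, pp. 77–112, 1971.
10. HARDY, G. H., and WRIGHT, E. M., *An Introduction to the Theory of Numbers*, 5th Edition, Oxford University Press, Oxford, England, 1979.
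11. ANDERSON, R. D., and KLEE, V. L., *Convex Functions and Upper Semi-Continuous Collections*, Duke Mathematical Journal, Vol. 19, pp. 349–357, 1952.
12. JORDAN, P., and VON NEUMANN, J., *On Inner Products in Linear, Metric Spaces*, Annals of Mathematics, Vol. 36, pp. 719–723, 1935.
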